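# Margin-distancing is optimal up to a constant for safe model explanation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled examples that explain a classifier also help people game it. Margin-distancing limits this risk by withholding the examples nearest the decision boundary. Yan and Zhang (2022) proved that withholding a wider band lowers *boundary certainty*, for homogeneous linear models on the sphere under a uniform prior. We strengthen this theorem in two ways. First, we compare margin-distancing with every explanation set that releases at least as much, and show that none is safer by more than a universal constant factor. This determines the optimal tradeoff between transparency and gaming, up to constants, in all dimensions. Second, we prove that monotonicity holds at each individual point, and that it extends to non-homogeneous models, non-uniform priors and non-spherical features simultaneously. We also find the exact worst-case boundary certainty over all bounded feature spaces under the uniform prior on halfspaces.

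## 1 INTRODUCTION

An organization that decides on loans or admissions with a classifier may be required to explain it. One accessible form of explanation is a list of accepted and rejected profiles. Applicants, however, can use this list to narrow down the classifier and work out which small misreport would reverse a rejection.

Yan and Zhang (2022) measure this risk by *boundary certainty*: the largest gain in the probability of acceptance that a Bayesian applicant expects from a small move across the decision boundary. Their remedy, *margin-distancing*, releases only examples with margin above a threshold $\alpha$. Their main theorem says that boundary certainty $\Pi(\alpha)$ decreases in $\alpha$ when the features form a sphere, the models are homogeneous halfspaces and the prior is uniform.

That theorem compares margin-distancing only with itself, so an explanation set of a different shape might be far safer. The accompanying upper bound on $\Pi(\alpha)$ applies only when a $d^{-\Omega(d)}$ fraction of the examples is released, where $d$ is the dimension. Yan and Zhang ask for monotonicity and upper bounds in other settings, and in particular whether a target certainty $\kappa$ can be met while a given fraction of explanations is kept. We address both questions.

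**Our Contributions:**

(1) In the setting of Yan and Zhang, we prove that *every* explanation set at least as large as the margin-distanced one has boundary certainty at least $c\,\Pi(\alpha)$, with $c>0$ universal (Theorem 2). We also determine $\Pi(\alpha)$ up to constants for all parameters (Theorem 1). If individuals can move by an angle $\psi$ and a fraction $\varepsilon\le 1/2$ may be withheld, the best possible certainty is therefore $\Theta(\min\{1,\psi d/\varepsilon\})$.

(2) We prove *pointwise* monotonicity for a family of settings that relaxes all three assumptions and contains their theorem as a special case (Theorem 3).

(3) For any bounded feature space and any true halfspace, we show that certainty under the uniform prior on halfspaces is at most $1-(1-r/(2\alpha))_+^d$, where $r$ is the manipulation radius. This bound is sharp (Theorem 4).

## 2 RELATED WORKS

**Transparency vs Gaming:** The closest work is Yan and Zhang (2022), whose model we adopt. We know of no later improvement of their guarantees. Cohen et al. (2024) let the learner reveal a set of classifiers to Bayesian agents, and optimize this set for accuracy when features are one-dimensional. Hikri and Rosenfeld (2026) study agents who respond to the worst classifier in a revealed set. Gaikwad (2026) compares abstention rules by their query complexity. Our objective differs from these: we fix the mass of the released examples and minimize boundary certainty.

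**Convex Geometry:** Gao, Hug and Schneider (2003) show that round cones have the largest duals among convex cones of a given solid angle. This controls the volume of a version space, whereas boundary certainty depends on its sections near the true model. To bound those we use the functional Santaló inequality (Artstein-Avidan et al., 2004; Lehec, 2009) and the solution of Bourgain's slicing problem by Klartag and Lehec (2024), which builds on a bound of Guan. Laplace transforms of dual cones were previously linked to slicing by Klartag (2018).

**Stochastic Orders:** Our monotonicity proof combines the idea behind Efron's (1965) theorem on log-concave summands with Birnbaum's (1948) comparison of peakedness.

## 3 PROBLEM FORMULATION

**Gaming:** Write $h_{w,b}(x)=\operatorname{sign}(\langle w,x\rangle-b)$, with $\operatorname{sign}(0)=+1$, and $h_w=h_{w,0}$. The organization uses $h^*=h_{w^*,b^*}$, with $\|w^*\|=1$, on a feature space $\mathcal X\subseteq\mathbb R^d$. It releases the labels of a set $E\subseteq\mathcal X$.

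Individuals hold a prior over models and condition it on the *version space*, the set of models that agree with $h^*$ on $E$. We call a measurable $E$ *admissible* if this event has positive prior probability. With $h$ drawn from the posterior, let
$$\pi_E(x,x')=\Pr(h(x')=1)-\Pr(h(x)=1),\qquad \operatorname{err}_E(x)=\Pr(h(x)\ne h^*(x)).$$
A *boundary pair* is a pair in $\mathcal X^2$ with $\|x-x'\|\le r$ and $h^*(x)\neq h^*(x')$. The *boundary certainty* $\Pi(E)$ is the supremum of $\pi_E$ over boundary pairs. If $h^*(x)=-1$ and $h^*(x')=+1$, then
$$\pi_E(x,x')=1-\operatorname{err}_E(x)-\operatorname{err}_E(x').\tag{1}$$

**Margin-distancing:** This policy releases $E_\alpha=\{x\in\mathcal X:|\langle w^*,x\rangle-b^*|>\alpha\}$. For $E=E_\alpha$ we write $\pi_\alpha$, $\operatorname{err}_\alpha$ and $\Pi(\alpha)$.

**Policy Goals:** Gaming is deterred when $\Pi(E)\le\kappa$, and transparency is the fraction of $\mathcal X$ that is released. We let the organization choose any set, and ask:

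> How small can $\Pi(E)$ be when $E$ must contain a prescribed fraction of the feature space?

**Simple Example:** Take homogeneous models on the unit circle, with the uniform prior. The version space of a nonempty $E$ is an arc of some length $\lambda\le\pi$. Its members disagree on a fraction $\lambda/\pi$ of the circle, which must have been withheld. A boundary pair at angle $\psi$ is separated by an arc of models of length $\psi$ around $w^*$, so $\Pi(E)=\min\{1,\psi/\lambda\}$. Margin-distancing withholds only the points of disagreement and is thus exactly optimal. In higher dimensions the version space can have any convex shape, and $w^*$ can lie anywhere in it.

## 4 HOMOGENEOUS LINEAR MODELS

In this section $\mathcal X=S^{d-1}$, the models are homogeneous, $\alpha\in(0,1)$ and $r\in(0,2)$. The prior is uniform unless stated otherwise. All proofs are in Appendix A.

| Symbol | Meaning |
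|---|---|
| $\sigma$ | uniform probability measure on $S^{d-1}$ |
| $\psi=2\arcsin(r/2)$ | angle by which an individual can move |
| $\phi=\arcsin\alpha$ | angular radius of the version space of $E_\alpha$ |
| $k=\cot\phi$, $\;D=k\sqrt{d-1}$ | parameters that grow as more is released |

Yan and Zhang (2022, Theorem 1) show that $\Pi(\alpha)=1$ when $\psi>2\phi$. Otherwise, after rescaling their integrand,
$$\Pi(\alpha)=\frac1Z\int_0^{\psi/2}G,\qquad G(\theta)=(1-k^2\tan^2\theta)^{(d-2)/2},\qquad Z=\int_0^\phi G.\tag{2}$$
We begin with an elementary estimate of this expression that is valid in every regime.

**Theorem 1.** *For all $d\ge2$, $\alpha$ and $\psi$,*
$$1-e^{-\psi(1+D)/6}\;\le\;\Pi(\alpha)\;\le\;\tfrac34\,\psi(1+D).$$

When $\alpha\ge1-1/(8d)$ we have $D\le1/2$, so the earlier bound of $9\psi$ becomes $9\psi/8$.

Monotonicity says that $\Pi(E)\ge\Pi(\alpha)$ for every larger set $E$ obtained by margin-distancing. Our main result removes the restriction on the form of $E$, at the cost of a constant.

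**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $d\ge3$, and let $E\subseteq S^{d-1}$ be admissible with $\sigma(E)\ge\sigma(E_\alpha)$.*

1. *Under the uniform prior, $\Pi(E)\ge c\min\{1,\psi(1+D)\}\ge c\,\Pi(\alpha)$.*
2. *If the prior is the law of $h_W$, where $W$ has any log-concave density on $\mathbb R^d$, then $\Pi(E)\ge c\min\{1,\psi D\}$.*

Item 2 covers Gaussian priors with arbitrary mean and nonsingular covariance. Thus, once $D\ge1$, even badly misinformed individuals of this kind are at most a constant factor easier to deter.

The proof rests on the following idea. The released examples lie, up to sign, in the dual cone of the version space. A large dual cone forces the posterior to be thin in some direction orthogonal to $w^*$. We tilt this direction until its label is nearly undecided, and then a short move across the boundary changes the predictions of many models.

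Together, the two theorems tell us which targets $\kappa$ are achievable, up to a constant factor.

**Corollary 1.** *Let $d\ge3$ and $\ell\in(0,1)$. Define $q$ by $\Pr(|T|>q)=\ell$, where $T$ has Student's distribution with $d-1$ degrees of freedom. Then, with universal constants,*
$$\inf_{E\text{ admissible},\ \sigma(E)\ge\ell}\Pi(E)=\Theta\big(\min\{1,\ \psi(1+d/q)\}\big),$$
*and margin-distancing attains this order. For $\ell\ge1/2$ the order is $\min\{1,\psi d/(1-\ell)\}$.*

The next two propositions show that the loss of a constant and the use of the slicing theorem are both necessary.

**Proposition 1.** *For $d=3$ there exist $\alpha$, $\psi$ and an admissible $E$ with $\sigma(E)=\sigma(E_\alpha)$ and $\Pi(E)<0.9\,\Pi(\alpha)$.*

**Proposition 2.** *Item 2 of Theorem 2 implies the slicing theorem for symmetric bodies: every origin-symmetric convex body $Q\subset\mathbb R^n$, $n\ge 2$, with identity covariance has $\operatorname{vol}(Q)^{1/n}$ bounded below by a positive universal constant.*

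## 5 GENERAL MODELS

Yan and Zhang give counterexamples showing that none of their three assumptions can simply be deleted from their guarantees. We show that all three can be relaxed at once.

Let $\mathcal X$ be any subset of the closed unit ball that contains the unit sphere. The true model is $h_{w^*}$, but individuals need not know that its offset is zero. Under their prior, $w\in S^{d-1}$ has a positive density $p(\theta)$ depending only on its angle $\theta$ to $w^*$. The offset $b$ is independent of $w$ and has law $\nu$.

**Lemma 1.** *Up to a set of prior probability zero, the version space of $E_\alpha$ is $\{h_{w,b}:\theta\le\phi,\ |b|\le\sin(\phi-\theta)\}$.*

Call a law on $\mathbb R$ *symmetric unimodal* if it is a mixture of an atom at $0$ and an even density that is nonincreasing on $(0,\infty)$. Either part may be absent.

**Theorem 3.** *Assume one of the following:*

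- *(i) $d\ge2$ and $\nu=\delta_0$;*
- *(ii) $d\ge4$, $p$ is log-concave on $(0,\pi/2)$, and $\nu$ is symmetric unimodal.*

*Then for every $x\in\mathcal X$ and all $0<\alpha<\alpha'<1$,*
$$\operatorname{err}_\alpha(x)\le\operatorname{err}_{\alpha'}(x)\le\tfrac12 .$$
*The first inequality is strict if $\langle w^*,x\rangle\ne0$ and $\operatorname{err}_{\alpha'}(x)>0$. Consequently $\pi_\alpha(x,x')$ is nonincreasing in $\alpha$ for every rejected $x$ and accepted $x'$, and so is $\Pi(\alpha)$.*

On the sphere with the uniform prior, the value (2) is attained by a pair placed symmetrically about the boundary. Applying case (i) to this pair recovers the monotonicity theorem of Yan and Zhang, including its strictness. Case (ii) includes uniform offsets, and independent centered Gaussian $w$ and $b$ with $w$ isotropic.

Because the conclusion is pointwise, it does not depend on how manipulation is constrained. It also applies to the average and top-five-percent metrics in Yan and Zhang's experiments, taken over rejected-to-accepted pairs. Binary search over $\alpha$ is valid for each of them. Finally, it transfers to arbitrary true offsets once the margin is normalized.

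**Corollary 2.** *Let $\mathcal X=\mathbb R^d$, let $h^*$ be any halfspace, and let $(w,b)$ be standard Gaussian under the prior. Release the points with*
$$|\langle w^*,x\rangle-b^*|>\alpha\sqrt{(1+(b^*)^2)(1+\|x\|^2)}.$$
*Then the posterior error at every point is nondecreasing in $\alpha\in(0,1)$, and boundary certainty is nonincreasing.*

Some condition on $\nu$ beyond symmetry is needed.

**Proposition 3.** *For every $d\ge2$, with $\mathcal X=S^{d-1}$ and uniform $w$, there exist a symmetric $\nu$, a radius $r$ and thresholds $\alpha<\alpha'$ such that $\Pi(\alpha)<\Pi(\alpha')$.*

We now drop all symmetry of the data. Individual instances need not be monotone, but the worst case has a monotone closed form. Write $t_+=\max\{t,0\}$.

**Theorem 4.** *Let $d\ge2$ and $\alpha,r>0$. Let $\mathcal X$ be any subset of the centered ball of radius $R$, and let $h^*$ be any halfspace. Under the prior, let $(w,b)$ be uniform on $S^{d-1}\times[-R,R]$. If $E\subseteq E_\alpha$ contains points of both labels, then*
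$$\Pi(E)\le1-\Big(1-\frac r{2\alpha}\Big)_+^{d}.$$
*For each $d,\alpha,r$, the right side equals the supremum of $\Pi(E)$ over all such instances.*

Hence the threshold $\alpha=rd/(2\kappa)$ suffices for any dataset and any method of choosing prototypes, provided both labels survive.

## 6 CONCLUSION

In the setting where it was first analyzed, margin-distancing is optimal up to a universal constant among all explanation sets. Its monotonicity holds point by point and in a wider family of settings, and it has a sharp guarantee on arbitrary data.

Three questions remain. 1) What is the best constant in Theorem 2? Ours comes from the slicing theorem and is very small. 2) Does Theorem 3(ii) hold for $d=2,3$, and what happens for off-center $h^*$ with the unnormalized margin? 3) Following Yan and Zhang, we let individuals condition only on the released labels. What is the optimal tradeoff if they also draw inferences from which examples are missing?

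## A Proofs

### A.1 Section 4 Proofs

**Proof of Theorem 1.** We first estimate $Z$. Clearly $Z\le\pi/2$. Substituting $v=k\tan\theta$, so that $d\theta\le dv/k$, and using $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, we get
$$Z\le\frac1k\int_0^1(1-v^2)^{(d-2)/2}dv=\frac1k\int_0^{\pi/2}\cos^{d-1}t\,dt\le\frac{\sqrt{\pi/2}}{D}.\tag{3}$$
Thus $Z(1+D)\le\pi/2+\sqrt{\pi/2}<3$.

Let $\theta_0=\arctan(1/D)\le\phi$. On $[0,\theta_0]$, Bernoulli's inequality and the convexity of $\tan$ give
$$G(\theta)\ge(1-k^2\tan^2\theta)^{d-1}\ge1-D^2\tan^2\theta\ge1-\theta^2/\theta_0^2.$$
Hence $Z\ge\frac23\theta_0\ge\frac23\sin\theta_0\ge\frac{2}{3(1+D)}$.

Since $G\le1$, we have $\Pi(\alpha)\le\psi/(2Z)$, which gives the upper bound.

For the lower bound we may assume $\psi\le2\phi$. The function $G$ is log-concave with $G(0)=1$, so $G(\theta+t)\le G(\theta)G(t)$ for $t\in[0,\phi-\theta]$. Therefore $J(\theta)=\int_\theta^\phi G$ satisfies $J\le ZG=-ZJ'$. It follows that $1-\Pi(\alpha)=J(\psi/2)/Z\le e^{-\psi/(2Z)}$. ∎

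For Theorem 2 we use four known results.

**Fact 1** (Lehec, 2009, Theorem 2). *If $f,g\ge0$ are Borel functions on $\mathbb R^d$, $f$ has barycenter $0$, and $f(y)g(x)\le e^{-\langle x,y\rangle}$ for all $x,y$, then $\int f\int g\le(2\pi)^d$.*

**Fact 2** (Klartag and Lehec, 2024). *There is a universal $L\ge1$ such that every log-concave probability density $f$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $\sup f\le L^d/\sqrt{\det\Sigma}$.*

Their equations (5) and (6) give this bound at the barycenter. The supremum exceeds the value there by a factor of at most $e^d$ (Fradelizi, 1997).

**Fact 3** (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). *A log-concave density on $\mathbb R$ with standard deviation $\tau$ is at most $1/\tau$, and has mass at least $1/e$ on each side of its mean.*

The density bound implies that a nonnegative log-concave variable has mean at least $\tau/2$.

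**Fact 4** (Prékopa, 1973; Brascamp and Lieb, 1976). *Marginals, linear images and convolutions preserve log-concavity. A standard Gaussian conditioned on a convex set has covariance at most $I$.*

We write $\omega_n$ for the volume of the unit ball in $\mathbb R^n$. Inscribing a cube shows that $\omega_n\ge(2/\sqrt n)^n$.

**Proof of Theorem 2.** The uniform prior is the law of $h_W$ for a standard Gaussian $W$, so we treat both items together. Put $n=d-1$ and define the closed convex cones
$$K=\{w:h^*(x)\langle w,x\rangle\ge0\ \ \forall x\in E\},\qquad K^*=\{x:\langle w,x\rangle\ge0\ \ \forall w\in K\}.$$
We have $w^*\in K$. The version space lies between $K$ and its interior, so the posterior is the prior conditioned on $K$. From now on $W$ denotes this conditioned vector, which has a log-concave density. Since $E\subseteq K^*\cup(-K^*)$,
$$\sigma(K^*\cap S^{d-1})\ge\sigma(E_\alpha)/2>0.\tag{4}$$

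Let $m=\mathbb EW$ and $M=\mathbb EWW^\top$. Because $W$ has a density, $\langle m,x\rangle>0$ for every nonzero $x\in K^*$. Let $\bar m$ be the nearest point of $K^*$ to $m$. Then
$$\langle m,x\rangle\le\langle\bar m,x\rangle\quad\text{for all }x\in K^*,\text{ with equality at }x=\bar m.\tag{5}$$
In particular $\bar m\neq0$. Define
$$a=\|\bar m\|,\qquad u=\bar m/a,\qquad V=\langle W,u\rangle,\qquad s^2=\min_{x\perp w^*,\ \|x\|=1}x^\top Mx>0.$$
As $u\in K^*$, we have $V\ge0$ and $\langle w^*,u\rangle\ge0$. By (5), $\mathbb EV=a$. We will bound $a/s$ from below, and then bound $\Pi(E)$ in terms of $a/s$.

*Step 1: a large explanation set makes $a/s$ large.* Let $\zeta_1,\zeta_2$ be exponential variables of mean one, independent of each other and of $W$, and set
$$W'=W+\zeta_1m+\zeta_2aw^*.$$
Since $m,w^*\in K$, the vector $W'$ has a log-concave density $f$ that vanishes outside $K$. Its mean is $m'=2m+aw^*$ and its covariance is $\Sigma'=M+a^2w^*w^{*\top}$. If $M_0$ is the compression of $M$ to $(w^*)^\perp$, then
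$$\det\Sigma'=\det M+a^2\det M_0\ge a^2s^{2n}.$$

Apply Fact 1 to the functions $y\mapsto f(m'-y)$ and $x\mapsto\mathbf 1_{K^*}(x)e^{-\langle m',x\rangle}/\sup f$. Its hypothesis holds because $m'-y\in K$ and $x\in K^*$ imply $\langle x,y\rangle\le\langle m',x\rangle$. Combined with Fact 2, this gives
$$\int_{K^*}e^{-\langle m',x\rangle}dx\le(2\pi)^d\sup f\le\frac{(2\pi L)^d}{a s^{n}}.\tag{6}$$

To bound the integral from below, let $v=2\bar m+aw^*$, so that $a\le\|v\|\le3a$. By (5), $0<\langle m',x\rangle\le\langle v,x\rangle$ on $K^*\setminus\{0\}$. Hence $K^*$ is the cone over $v/\|v\|+A$ for some convex $A\subset v^\perp$.

Radial projection of this hyperplane onto the sphere has Jacobian $(1+\|y\|^2)^{-d/2}$ at $y\in v^\perp$. It maps the centered ball of radius $k$ to a cap of measure $\sigma(E_\alpha)/2$. The Jacobian decreases with $\|y\|$, so centered balls have the largest image among sets of a given volume. Thus (4) forces $\operatorname{vol}(A)\ge\omega_nk^n$, and
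$$\int_{K^*}e^{-\langle m',x\rangle}dx\ge\int_0^\infty e^{-\|v\|t}\,t^n\operatorname{vol}(A)\,dt\ge\frac{n!\,\omega_nk^n}{(3a)^d}\ge\frac{(2D/e)^n}{(3a)^d},$$
where we used $n!\ge(n/e)^n$. Comparing with (6) gives $(2D/e)^n\le(6\pi L)^d(a/s)^n$. Since $d/n\le3/2$,
$$\frac as\ge\frac{2D}{e\,(6\pi L)^{3/2}}.\tag{7}$$

*Step 2: a nearly undecided point on the decision boundary.* Let $x_0$ attain the minimum defining $s$. As $d\ge3$, there is a unit vector $x_1$ orthogonal to both $w^*$ and $m$. Choose its sign so that $\langle x_0,x_1\rangle\ge0$. The variable $\langle W,x_1\rangle$ has mean zero and standard deviation $s_1\ge s$.

Put $z_0=x_0+21(s/s_1)x_1$, so that $\|z_0\|\ge1$. The variable $\langle W,z_0\rangle$ has mean at most $s$ in absolute value. By the triangle inequality, its standard deviation lies in $[20s,22s]$.

Let $z=z_0/\|z_0\|$ and $X=\langle W,z\rangle$, and let $\tau$ be the standard deviation of $X$. Then
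$$z\perp w^*,\qquad\tau\le22s,\qquad|\mathbb EX|\le\tau/20.$$
By the remark after Fact 3, $X$ takes both signs. Hence $z\ne\pm u$, and $(X,V)$ has a log-concave density on $\mathbb R^2$.

*Step 3: a boundary pair.* Let $\delta=\sin(\psi/2)\in[\psi/\pi,1)$. For $\eta\in(0,1)$ put $u_\eta=(1-\eta)u+\eta w^*$, so that $\|u_\eta\|\le1$ and $\langle w^*,u_\eta\rangle>0$.

The vectors $z-\delta u_\eta$ and $z+\delta u_\eta$ have true labels $-1$ and $+1$. Each makes an angle of at most $\psi/2$ with $z$, so after normalization they form a boundary pair. Letting $\eta\to0$ and applying Lemma 2, given below, we obtain
$$\begin{aligned}\Pi(E)&\ge\Pr(X+\delta V\ge0)-\Pr(X-\delta V\ge0)\\&=\Pr(|X|\le\delta V)\ \ge\ \frac1{1280}\min\Big\{1,\frac{\psi}{22\pi}\cdot\frac as\Big\}.\end{aligned}\tag{8}$$
Together with (7), this proves item 2.

*Step 4: the uniform prior.* Now $W$ is a standard Gaussian conditioned on $K$. For $y\in K$ and $t\ge0$ we have $K+ty\subseteq K$. The derivative of the Gaussian measure of $K+ty$ at $t=0$ is therefore nonpositive. This derivative is a positive multiple of $-\langle m,y\rangle$. Hence $m\in K^*$ and $a=\|m\|$.

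By Fact 4, the covariance $\Sigma$ of $W$ is at most $I$, so $s\le s_1\le1$. Conditioning on a cone does not change the law of the norm, so $\mathbb E\|W\|^2=d$. Consequently
$$a^2=\operatorname{tr}(I-\Sigma)\ge1-\operatorname{Var}V\ge1-4a^2,$$
where the last step is the remark after Fact 3. Thus $a/s\ge1/\sqrt5$.

With (7), this shows that $a/s$ is at least a universal multiple of $1+D$. Now (8) gives the first inequality of item 1, and Theorem 1 gives the second. ∎

**Lemma 2.** *Let $(X,V)$ have a log-concave density, with $V\ge0$, $\mathbb EV=a$, $\operatorname{Var}X=\tau^2$ and $|\mathbb EX|\le\tau/20$. Then for all $\delta>0$,*
$$\Pr(|X|\le\delta V)\ge\tfrac1{1280}\min\{1,\delta a/\tau\}.$$

*Proof.* We have $\Pr(V\le a/32)\le1/8$. This follows from the density bound in Fact 3 if $V$ has standard deviation at least $a/4$, and from Chebyshev's inequality otherwise.

By Fact 3, each of the events $X\ge\tau/20$ and $X\le-\tau/20$ has probability at least $1/e-1/10>1/4$. By Chebyshev's inequality, $\Pr(|X|>5\tau)\le1/16$.

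Let $g(t)$ be the integral of the joint density at $X=t$ over the range $V>a/32$. The bounds above show that $g$ has mass at least $1/16$ on each of $[\tau/20,5\tau]$ and $[-5\tau,-\tau/20]$. So each interval contains a point where $g\ge1/(80\tau)$. Since $g$ is log-concave, the same bound holds throughout $[-\tau/20,\tau/20]$. Integrating $g$ over $|t|\le\min\{\tau/20,\delta a/32\}$ proves the lemma. ∎

**Proof of Corollary 1.** For uniform $x$ and $t=\langle w^*,x\rangle$, the variable $\sqrt{d-1}\,t/\sqrt{1-t^2}$ has the law of $T$. Hence $\sigma(E_\alpha)=\ell$ exactly when $D=(d-1)/q$. Theorems 1 and 2 give the first claim.

The density of $T$ at $t$ lies between $e^{-t^2}/\pi$ and $1/\sqrt{2\pi}$. So the concave function $F(t)=\Pr(|T|\le t)$ satisfies $F(t)\le t$ and $F(2)>1/2$. If $F(q)=1-\ell\le1/2$, then $q\le2$ and $q/4\le1-\ell\le q$. This gives the second claim. ∎

**Proof of Proposition 1.** Let $S\subset S^2$ be the closed circular sector with apex $w^*$, small angular radius $\eta$ and opening angle $3$. It is spherically convex because $3<\pi$. Let $E$ consist of those $x$ whose great circle $x^\perp$ misses $S$. By the separation theorem, the version space of $E$ is $S$.

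Crofton's formula says that $1-\sigma(E)$ is the perimeter of $S$ divided by $2\pi$. For $d=3$ we also have $1-\sigma(E_\alpha)=\alpha$. The matching threshold is therefore $\alpha=(2\eta+3\sin\eta)/(2\pi)$.

The models that separate a boundary pair lie on the great circles $y^\perp$, where $y$ ranges over the arc joining the pair. These circles share an axis. In spherical coordinates about it, they cover an area of $S$ at most $\psi\max_y\operatorname{length}(S\cap y^\perp)$.

Each such $y$ is within angle $\psi$ of $(w^*)^\perp$. The length is upper semicontinuous in $y$, and it is at most $\eta$ when $y\perp w^*$. Hence
$$\limsup_{\psi\to0}\frac{\Pi(E)}\psi\le\frac{\eta}{3(1-\cos\eta)}.$$
On the other hand, (2) and the first inequality in (3) give $\lim_{\psi\to0}\Pi(\alpha)/\psi=1/(2Z)\ge2k/\pi$.

As $\eta\to0$, these two bounds are asymptotic to $2/(3\eta)$ and $4/(5\eta)$, whose ratio is $5/6<0.9$. It suffices to take $\eta$, and then $\psi$, small. ∎

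**Proof of Proposition 2.** Take $d=n+1$, $w^*=e_1$ and $\psi=\pi/4$. Let $W$ be uniform on $[1,2]\times RQ$, and release
$$E=\{(t,y)\in S^{d-1}:|t|>R\max_{z\in Q}\langle z,y\rangle\}.$$
Every model in the support of the prior is consistent with $E$, so the posterior equals the prior.

By symmetry and Fact 3, the probability of accepting $(t,y)$ is within $2|t|/(R\|y\|)$ of $1/2$. Points in boundary pairs have $|t|\le\|y\|$. Thus $\Pi(E)\le4/R$.

Choose $\alpha$ with $\sigma(E_\alpha)=\sigma(E)$. The positive half of $E$ is the radial projection of the interior of $e_1+Q^\circ/R$, where $Q^\circ$ is the polar body. Hence $Rk\to(\operatorname{vol}(Q^\circ)/\omega_n)^{1/n}$ as $R\to\infty$. Item 2 then gives
$$\sqrt n\,(\operatorname{vol}(Q^\circ)/\omega_n)^{1/n}\le16/(\pi c).$$
Bourgain and Milman (1987) proved that $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge c_0^n\omega_n^2$ for a universal $c_0>0$. Therefore $\operatorname{vol}(Q)^{1/n}\ge\pi c_0c/8$. ∎

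### A.2 Section 5 Proofs

**Proof of Lemma 1.** The positive explanations have the same closed convex hull as the spherical cap of angular radius $\pi/2-\phi$ about $w^*$. So the infimum of $\langle w,x\rangle$ over them is $\sin(\phi-\theta)$ if $\theta\le\phi$, and is negative otherwise. The supremum over the negative explanations is the opposite number.

A model is consistent when $b$ lies between this supremum and this infimum. Ties have probability zero, because $\theta$ has a density and is independent of $b$. ∎

**Proof of Theorem 3.** Write $x=tw^*+y$ with $y\perp w^*$, and let $\phi'=\arcsin\alpha'$. On $(0,\pi/2)$ define the positive functions
$$A(\theta)=p(\theta)\sin^{d-2}\theta,\qquad N(\gamma)=\nu([-\sin\gamma,\sin\gamma]).$$
By Lemma 1, the posterior angle $\Theta$ has density proportional to $A(\theta)N(\phi-\theta)$ on $(0,\phi)$. Put $\Gamma=\phi-\Theta$, and define $\Theta',\Gamma'$ in the same way from $\phi'$.

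Given $(\Theta,\Gamma)=(\theta,\gamma)$, the score $\langle w,x\rangle-b$ has the law of $t\cos\theta+Y_{\theta,\gamma}$, where
$$Y_{\theta,\gamma}=\|y\|\,\xi\sin\theta+B_\gamma .$$
Here $\xi$ is one coordinate of a uniform point on $S^{d-2}$. The variable $B_\gamma$ is independent of $\xi$ and has law $\nu$ conditioned on $[-\sin\gamma,\sin\gamma]$. By symmetry,
$$\operatorname{err}_\alpha(x)=\mathbb E\,H(\Theta,\Gamma),\qquad H(\theta,\gamma)=\tfrac12\Pr(|Y_{\theta,\gamma}|>|t|\cos\theta)\le\tfrac12.$$
For $t<0$ this also uses the fact that a zero score has probability zero. Note that $H$ does not depend on $\alpha$.

*Case (i).* We use the averaging argument of Yan and Zhang at a single point. Here $N=1$, and $H(\theta)=\frac12\Pr(\|y\||\xi|\tan\theta>|t|)$ is nondecreasing. The law of $\Theta'$ is a proper mixture of the law of $\Theta$ and a law on $(\phi,\phi')$. This gives the inequality.

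Equality forces $H$ to be constant almost everywhere on $(0,\phi')$. If $t\ne0$, then $H$ vanishes near $0$, so equality implies $\operatorname{err}_{\alpha'}(x)=0$.

*Case (ii).* We first couple the two posteriors so that both $\Theta$ and $\Gamma$ increase. The function $A$ is log-concave. The map $v\mapsto\nu([-v,v])$ is nondecreasing and concave by unimodality, so $N$ is concave and hence log-concave.

It follows that $N(\phi'-\theta)/N(\phi-\theta)$ is nondecreasing on $(0,\phi)$. Up to a constant, this is the likelihood ratio of $\Theta'$ conditioned on $\{\Theta'\le\phi\}$ against $\Theta$. Therefore, for $\theta\in(0,\phi]$,
$$\Pr(\Theta'\le\theta)\le\Pr(\Theta'\le\phi)\Pr(\Theta\le\theta)<\Pr(\Theta\le\theta).$$
The variable $\Gamma$ has density proportional to $N(\gamma)A(\phi-\gamma)$. Exchanging $A$ and $N$ gives the same inequality for $\Gamma'$ and $\Gamma$.

Let $U$ be uniform on $(0,1)$, and realize $\Theta,\Theta'$ as the $U$-quantiles of their laws. Then $\Gamma=\phi-\Theta$ and $\Gamma'=\phi'-\Theta'$ are the $(1-U)$-quantiles of theirs. Hence $\Theta'>\Theta$ and $\Gamma'>\Gamma$ hold simultaneously.

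Next we show that $H$ is nondecreasing in both arguments. If $S$ is symmetric unimodal and $v\ge0$, then $z\mapsto\Pr(|S+z|>v)$ is even and nondecreasing in $|z|$. This holds because sliding an interval of fixed length away from the mode cannot increase its mass.

Both summands of $Y_{\theta,\gamma}$ are symmetric unimodal. For the first, this is because $\xi$ has density proportional to $(1-z^2)^{(d-4)/2}$ on $(-1,1)$ and $d\ge4$. The absolute value of the first summand is stochastically nondecreasing in $\theta$, and that of the second is stochastically nondecreasing in $\gamma$.

Conditioning on each summand in turn shows that $|Y_{\theta,\gamma}|$ is stochastically nondecreasing in both parameters. Thus, for $\theta'>\theta$ and $\gamma'>\gamma$,
$$H(\theta',\gamma')\ge\tfrac12\Pr(|Y_{\theta,\gamma}|>|t|\cos\theta')\ge H(\theta,\gamma).\tag{9}$$
Taking expectations under the coupling gives $\operatorname{err}_{\alpha'}(x)\ge\operatorname{err}_\alpha(x)$.

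For strictness, let $t\ne0$. A sum of independent symmetric unimodal variables is symmetric unimodal (Wintner, 1938). So if $H(\theta,\gamma)>0$, then $Y_{\theta,\gamma}$ has positive density on $(|t|\cos\theta',|t|\cos\theta)$, and the second inequality in (9) is strict. Hence $H(\Theta',\Gamma')>H(\Theta,\Gamma)$ whenever the left side is positive. This event has positive probability if $\operatorname{err}_{\alpha'}(x)>0$.

In both cases, (1) shows that $\pi_\alpha$ is nonnegative and nonincreasing on rejected-to-accepted pairs. It is nonpositive on the reversed pairs, so $\Pi(\alpha)$ is nonincreasing. ∎

**Proof of Corollary 2.** Map $x$ to $(x,-1)/\sqrt{1+\|x\|^2}\in S^d$. The models become homogeneous, with uniformly distributed direction. The released points map onto the part of $E_\alpha\subset S^d$ that lies in an open hemisphere.

These images and their antipodes are dense in $E_\alpha$. They therefore define the same cone $K$, as in the proof of Theorem 2, and hence the same posterior. Apply Theorem 3(i) in dimension $d+1$ at the image of $x$, and then use (1). ∎

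**Proof of Proposition 3.** Take $\psi=\pi/24$, $\phi=\pi/4$, $\phi'=5\pi/12$ and
$$\nu=\varepsilon\delta_0+\tfrac{1-\varepsilon}2(\delta_{1/2}+\delta_{-1/2}).$$
By Lemma 1, the consistent models with $|b|=1/2$ have $\theta\le\pi/12$ at the first threshold and $\theta\le\pi/4$ at the second. At both thresholds their posterior weight tends to $1$ as $\varepsilon\to0$.

At the first threshold, such models satisfy $|\langle w,x\rangle|\le\sin(\pi/12+\psi)<1/2$ at both points of every boundary pair. They separate no such pair, so $\Pi(\alpha)\to0$.

At the second, fix a unit vector $z\perp w^*$ and let $x_\pm=z\cos(\psi/2)\pm w^*\sin(\psi/2)$. Every consistent model has $h(x_+)\ge h(x_-)$. The inequality is strict for $b=1/2$ and all $w$ near $w^*\cos(\pi/6)+z\sin(\pi/6)$. So $\pi_{\alpha'}(x_-,x_+)$ has a positive limit, and any small enough $\varepsilon$ proves the claim. ∎

**Proof of Theorem 4.** Let $E^+$ and $E^-$ be the positive and negative explanations, and define the gap
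$$g(w)=\inf_{x\in E^+}\langle w,x\rangle-\sup_{x\in E^-}\langle w,x\rangle .$$
This function is finite, concave and positively homogeneous, and $g(w^*)\ge2\alpha$.

For a unit vector $w$, the consistent offsets form a subinterval of $[-R,R]$ of length $g(w)_+$. The offsets that separate two points at distance at most $r$ form an interval of length at most $r$. Hence
$$\Pi(E)\le\frac{\int\min\{r,g_+\}\,d\sigma}{\int g_+\,d\sigma}=1-\frac{\int(g-r)_+\,d\sigma}{\int g_+\,d\sigma}.\tag{10}$$

Put $\lambda=(1-r/(2\alpha))_+$. The upper bound is trivial if $\lambda=0$, so suppose $\lambda>0$. We adapt to the sphere the standard device of shrinking a convex body toward an interior point.

Since $g(-w^*)\le-g(w^*)<0$, each unit $w\neq w^*$ with $g(w)>0$ has angle $\theta\in(0,\pi)$ to $w^*$. Move it along the geodesic to angle $\lambda\theta$:
$$\Phi(w)=\frac{\sin((1-\lambda)\theta)\,w^*+\sin(\lambda\theta)\,w}{\sin\theta}.$$
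By concavity of the sine, the two coefficients are at least $1-\lambda$ and $\lambda$. Therefore
$$g(\Phi(w))\ge2\alpha(1-\lambda)+\lambda g(w)=r+\lambda g(w).$$
The map $\Phi$ is injective, with Jacobian $\lambda(\sin(\lambda\theta)/\sin\theta)^{d-2}\ge\lambda^{d-1}$. Changing variables gives $\int(g-r)_+d\sigma\ge\lambda^d\int g_+d\sigma$. By (10), $\Pi(E)\le1-\lambda^d$.

For sharpness, let $\mathcal X$ be the whole ball of radius $R$, with $b^*=0$ and $E=E_\alpha$. Consider the pair $x=-rw^*/2$, $x'=rw^*/2$, and put $\phi_R=\arcsin(\alpha/R)$.

By Lemma 1 after rescaling, the consistent offsets at angle $\theta\le\phi_R$ form a centered interval of length $2R\sin(\phi_R-\theta)$. The offsets that reject $x$ and accept $x'$ form a centered interval of length $r\cos\theta$, and no offset does the reverse. Substitute $\theta=v\phi_R$ and let $R\to\infty$. Then
$$\pi_\alpha(x,x')\to\frac{\int_0^1\min\{r,2\alpha(1-v)\}\,v^{d-2}dv}{\int_0^12\alpha(1-v)\,v^{d-2}dv}=1-\frac{\int_0^\lambda(\lambda-v)\,v^{d-2}dv}{\int_0^1(1-v)\,v^{d-2}dv}=1-\lambda^d.\qquad∎$$
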